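# Limits of joint estimation in the convex loss Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hannay and Deléamont showed that the error bounds of the convex loss Lasso depend on the loss through Huber's variance ratio, even when the scale is estimated within the same convex program. We determine how much more such a program can learn about the errors. The loss may be any convex, permutation invariant function of the residuals, and an oracle may choose the penalty level. We work with a random sign design, a very sparse regime, and regular light-tailed error laws of unknown scale. For any finite list of such laws, we characterize the ratios that one loss can attain simultaneously. No loss is efficient for two laws that differ by more than scale, so none attains Huber's minimax bound at two contamination levels. The worst-case price of not knowing which of $m$ laws holds is exactly a factor $m^2$. For log-concave laws and a preset penalty it is exactly $m$. With a free intercept and asymmetric contamination, Huber's bound is unattainable at every positive contamination level.

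**MSC subject classifications:** Primary 62F35; secondary 62J07.

**Keywords and phrases:** Robust Lasso, lower bounds, joint estimation, adaptation, rank scores.

## 1. Introduction

The accuracy of the Lasso depends on how well its loss suits the error distribution. Hannay and Deléamont [7] made this dependence explicit: for a convex loss with derivative $\psi$, their bounds are the classical ones with the error variance replaced by the ratio $\mathbb E[\psi(\epsilon)^2]/\mathbb E[\psi'(\epsilon)]^2$. They also showed that the scale can be estimated jointly with the coefficients, in one convex program. Optimizing the ratio, however, requires the shape of the error law, or at least its level of contamination.

In this paper we ask whether the shape can be treated like the scale. Could a larger convex program, with more nuisance parameters, find the right loss by itself? We prove that it cannot, and we identify exactly what it can do.

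Our results concern one setting that satisfies the design and sparsity assumptions of [7]. The covariates are random signs, the sparsity $s_0$ and $\log p$ grow faster than $\log^3 n$, and $s_0\log p\le n^{1/20}$. The error densities are positive, locally Lipschitz and light-tailed, with scores of at most linear growth. In this setting, our main theorem gives a necessary and sufficient condition for one convex, permutation invariant loss to attain given ratios at $m$ given laws. Its consequences include the following.

- A loss can attain the inverse Fisher information for at most one scale family.
- One loss can always come within a factor $m^2$ of the best convex loss for each of the $m$ laws. This factor is sharp, even for symmetric laws and with an oracle choosing the penalty level.

These are limits of a single convex program. A procedure with two convex steps pays no such price.

The paper is organized as follows. Section 2 reviews related work. Section 3 characterizes the attainable ratios, and Section 4 derives the price of an unknown shape. Section 5 returns to the minimax problem of [7], and Section 6 discusses the scope of the results. Proofs are in the appendices.

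## 2. Literature review and motivation

We consider the linear model
$$Y=X\beta^0+\sigma\epsilon,$$
where $X\in\mathbb R^{n\times p}$, the $\epsilon_i$ are i.i.d. with law $F$, and $\beta^0$ has at most $s_0$ nonzero entries. We write $\hat\Sigma=X^TX/n$, $\|\theta\|^2_{\hat\Sigma}=\theta^T\hat\Sigma\theta$ and $\lambda_n=\sqrt{2\log(p)/n}$.

### 2.1. Jointly convex estimation

The scaled estimator of [7], which builds on [8, 13, 17], minimizes
$$\frac2n\sum_{i=1}^n\Big\{\rho\Big(\frac{Y_i-(X\beta)_i}{\varsigma}\Big)+a\Big\}\varsigma+\lambda\|\beta\|_1$$
over $\beta$ and $\varsigma>0$. The assumptions of [7] include symmetric errors, bounded covariates, the compatibility condition and $s_0\lambda_n\to0$. The resulting bounds are of order $\sigma\sqrt V s_0\lambda_n$ for the $\ell_1$ error and $\sigma^2Vs_0\lambda_n^2$ for the prediction error, where $V$ is Huber's ratio.

Minimizing first over $\varsigma$ leaves a convex, permutation invariant function of the residuals. The same happens with an intercept, with the many intercepts of composite quantile regression [20], or with any other jointly convex nuisance parameters that treat the observations alike. Rank dispersions [10, 19] also have this form. Our lower bounds cover all of these.

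### 2.2. Choosing the loss

Adaptation to an unknown error law is classical [1]. Feng, Kao, Xu and Samworth [4] found the best convex loss for a given law and learned it from pilot residuals. Compton and Schramm [3] obtained finite-sample adaptation to symmetric log-concave errors, up to logarithmic factors, by selecting an $L_q$ loss from the data. In both cases the loss is chosen outside the convex program that is finally solved.

Without adaptation, one looks for a compromise. Gastwirth [5] studied the single rank score with maximin efficiency over a family of laws. This is the closest precedent for our problem, and the upper bounds in Section 4 follow his approach. Rieder, Kohl and Ruckdeschel [16] computed the cost of using a robust estimator tuned to the wrong contamination level. Li and Zamar [15] solved a minimax variance problem for generalized M-estimators of slopes under asymmetric contamination.

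### 2.3. What these results leave open

The compromises above are taken within specified families of estimators. They do not limit a general convex program, whose effective score changes with the error law. Known barriers for convex methods concern other questions, such as the choice of penalty [2] or exact recovery by M-estimators [3]. We know of no earlier description of the ratios that one convex loss can attain at several laws.

## 3. Attainable error bounds

### 3.1. Set-up

The following assumption is in force throughout.

**Assumption 3.1.** The entries of $X$ are independent uniform signs, independent of $\epsilon$. As $n\to\infty$, we have $\min(s_0,\log p)/\log^3n\to\infty$ and $s_0\log p\le n^{1/20}$.

"With high probability" means with probability tending to one. The columns of $X$ are normalized and bounded. By Hoeffding's inequality, $\max_{j,l}|(\hat\Sigma-I)_{jl}|\le2\lambda_n$ with high probability, so the compatibility constant tends to one. We put $R=n^{-0.45}$ and note that $s_0\lambda_n=o(R)$.

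A law $F$ is *regular* if it has mean zero, $\mathbb E e^{c|\epsilon|}<\infty$ for some $c>0$, and a positive, locally Lipschitz density with $|f'(x)|\le C(1+|x|)f(x)$ almost everywhere. Centred finite normal mixtures and Huber's least favourable laws are regular. On $(0,1)$ we define
$$Q=F^{-1},\qquad h=f\circ Q,\qquad g=-h'=-(f'/f)\circ Q .$$
Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,1)$. The Fisher information is $I(F)=\|g\|^2$.

If $J\in L^2$ is nondecreasing and $\omega\in L^2$ has integral zero, Fubini's theorem gives
$$\langle J,\omega\rangle=\int\Big(\int_u^1\omega\Big)\,dJ(u).\tag{3.1}$$
A *score* is a nondecreasing, nonconstant $J\in L^2$. By (3.1), every score has $\langle J,Q\rangle>0$ and $\langle J,g\rangle=\int h\,dJ>0$. We set
$$V(J,F)=\frac{\|J\|^2}{\langle J,g\rangle^2},\qquad V_*(F)=\min_JV(J,F).$$
For $J=\psi\circ Q$, this is Huber's ratio. The minimum is attained by projecting $g$ onto the cone of nondecreasing functions. It satisfies $V_*(F)\ge1/I(F)$, with equality exactly for log-concave laws [4].

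A *criterion* is a sequence of convex functions $\mathcal L_n:\mathbb R^n\to\mathbb R$ that are invariant under permutations of the coordinates. No smoothness or homogeneity is assumed, and the dependence on $n$ is arbitrary. Its *path* is the set of all minimizers, for all $\lambda>0$, of
$$\mathcal L_n(Y-X\beta)+\lambda\|\beta\|_1.\tag{3.2}$$
We measure the two errors studied in [7] by
$$\mathcal R(\beta)=\max\bigg\{\frac{\|\beta-\beta^0\|_1^2}{\sigma^2s_0^2\lambda_n^2},\ \frac{\|\beta-\beta^0\|^2_{\hat\Sigma}}{\sigma^2s_0\lambda_n^2}\bigg\}.$$

**Definition 3.1.** A criterion *attains* $V$ at $F$ if, for all $\eta>0$, all $\sigma>0$ and all sequences of $s_0$-sparse $\beta^0$, its path contains with high probability a point with $\mathcal R\le(1+\eta)V$. It does so with a *preset penalty* if $\lambda$ can be taken to be a deterministic sequence that depends on $\eta$, but not on $\sigma$, $\beta^0$ or which of the laws under consideration holds.

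Lower bounds under the first notion apply to every rule for choosing $\lambda$, including cross-validation.

### 3.2. Basic bounds

For $r\in\mathbb R^n$, let $r^\uparrow\in L^2(0,1)$ be its empirical quantile function. The *rank criterion* with score $J$ is $\mathcal L_n(r)=\langle J-\int J,r^\uparrow\rangle$.

**Lemma 3.1.** *The rank criterion with score $J$ attains $V(J,F)$ at every regular $F$, with a preset penalty.*

Conversely, an accurate solution of any program (3.2) comes with a subgradient that acts like a good score.

**Lemma 3.2.** *Let $F$ and $G$ be regular, let $\sigma,V>0$, and let $\beta^0=\mathbf 1_S$ with $|S|=s_0$. Write $\epsilon_i=Q(U_i)$. With high probability, the following holds for every $\lambda>0$ and every minimizer $\hat\beta$ of (3.2) with $\mathcal R(\hat\beta)\le V$. There are a subgradient $w/n$ of $\mathcal L_n$ at $Y-X\hat\beta$ and a nondecreasing $J$, neither depending on $G$, such that*
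$$\|J\|\le1+o(1),\qquad\langle J,g\rangle\ge V^{-1/2}-o(1),\tag{3.3}$$
*and, whenever $\max_i|r_i'-G^{-1}(U_i)|\le R$,*
$$\frac{\lambda_n}{\lambda}\,\frac{w^Tr'}{n}=\langle J,G^{-1}\rangle+o(1).\tag{3.4}$$
*The $o(1)$ terms are uniform.*

### 3.3. Characterization of the attainable ratios

We can now state the main result. The functions $Q_k,h_k,g_k$ belong to the law $F_k$.

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $F_1,\dots,F_m$ be regular, with none a rescaling of another. There is a criterion attaining $V_k\in(0,\infty)$ at $F_k$ for every $k$ if and only if there are scores $J_1,\dots,J_m$ and numbers $\sigma_1,\dots,\sigma_m>0$ such that*
$$V(J_k,F_k)\le V_k\quad\text{and}\quad\sigma_l\langle J_k,Q_l\rangle\le\sigma_k\langle J_k,Q_k\rangle\qquad\text{for all }k,l.\tag{3.5}$$
*In that case $\mathcal L_n$ can be taken to be a maximum of $m$ rank criteria. Necessity also holds when some of the laws are rescalings of others.*

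Geometrically, $J_k$ must define a supporting hyperplane, at $\sigma_kQ_k$, of the convex hull of the rescaled quantile functions. This is the only way in which convexity links the $m$ estimation problems.

For two laws the scales can be eliminated, and the second part of (3.5) becomes
$$\langle J_1,Q_2\rangle\langle J_2,Q_1\rangle\le\langle J_1,Q_1\rangle\langle J_2,Q_2\rangle.\tag{3.6}$$
A common score $J_1=J_2$ satisfies (3.6). So does the least squares choice $J_k=Q_k$. Thus the score may vary with the law, but only in certain directions.

All our lower bounds hold for the first term of $\mathcal R$ alone. They also hold for the second term alone, provided that the first stays bounded (see Appendix A.4).

## 4. The price of an unknown shape

### 4.1. Two laws

The efficient scores always vary in a forbidden direction. Indeed, (3.1) gives $\langle g_k,Q_l\rangle=\int h_k/h_l$, so by the Cauchy–Schwarz inequality
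$$\langle g_1,Q_2\rangle\langle g_2,Q_1\rangle=\int\frac{h_1}{h_2}\int\frac{h_2}{h_1}\ \ge\ 1=\langle g_1,Q_1\rangle\langle g_2,Q_2\rangle.\tag{4.1}$$
This is the reverse of (3.6).

**Theorem 4.1.** *Let Assumption 3.1 hold, and let $F_1,F_2$ be regular laws that are not rescalings of each other. There is $\eta>0$ such that no criterion attains $(1+\eta)/I(F_k)$ at $F_k$ for both $k=1,2$.*

For log-concave laws, each of the two bounds $1/I(F_k)$ is attainable separately. Among such laws, therefore, a convex program can adapt fully to the scale, but not to even a binary choice of shape.

### 4.2. Several laws

The loss in Theorem 4.1 may be small. With more laws it can exceed any absolute constant, including those in the bounds of [7].

**Theorem 4.2.** *Let Assumption 3.1 hold and let $m\ge2$.*

*(a) For any regular $F_1,\dots,F_m$, one rank criterion with a preset penalty attains $m^2V_*(F_k)$ at every $F_k$.*

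*(b) For every $\kappa<m^2$, there are symmetric finite normal mixtures $F_1,\dots,F_m$ such that no criterion attains $\kappa V_*(F_k)$ at every $F_k$.*

The benchmark $V_*(F_k)$ is itself attained by a convex loss, so the factor $m^2$ is due entirely to using one program for all the laws. Two programs avoid it. By Lemma 3.1, the residuals of a pilot rank Lasso satisfy $\|r^\uparrow-\sigma Q_k\|\to0$ in probability. They therefore identify the scale family, and a second rank Lasso with the corresponding optimal score attains $V_*(F_k)$.

### 4.3. Log-concave laws

One attraction of joint estimation is that the penalty can be fixed in advance. Under this requirement we also obtain the exact price for log-concave laws.

**Theorem 4.3.** *Let Assumption 3.1 hold and let $m\ge2$.*

*(a) For any regular log-concave $F_1,\dots,F_m$, one rank criterion with a preset penalty attains $m/I(F_k)$ at every $F_k$.*

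*(b) For every $\kappa<m$, there are symmetric regular log-concave laws $F_1,\dots,F_m$ such that no criterion with a preset penalty attains $\kappa/I(F_k)$ at every $F_k$. This remains true if $\sigma=1$ is known.*

## 5. Minimaxity under contamination

Let $Z$ be standard normal, with distribution function $\Phi$ and density $\varphi$. Let $\psi_L$ denote clipping to $[-L,L]$. For $0<\delta<1$, define $L$ and $I_\delta$ by
$$2(1-\delta)\,\mathbb E(Z-L)_+=\delta L,\qquad I_\delta=(1-\delta)\,\mathbb E\psi_L(Z)^2+\delta L^2.\tag{5.1}$$
Huber [8] showed that $1/I_\delta$ is the minimax ratio over the laws $(1-\delta)\Phi+\delta H$ with $H$ symmetric. The least favourable law $F_\delta$ has $-f'/f=\psi_L$ and Fisher information $I_\delta$. A rank score also achieves this minimax value [9]. By Lemma 3.1, one criterion therefore attains $1/I_\delta$ at all regular laws in the symmetric neighbourhood.

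### 5.1. Unknown contamination level

The minimax loss in [7] has a tuning constant that depends on $\delta$. No convex reformulation removes this dependence.

**Corollary 5.1.** *Let Assumption 3.1 hold and let $0<\delta_1<\delta_2<1$. There is $\eta>0$ such that no criterion attains $(1+\eta)/I_{\delta_k}$ at $F_{\delta_k}$ for both $k=1,2$.*

This follows from Theorem 4.1. The two laws are not rescalings of each other, because the density of $F_\delta$ becomes log-affine at the fraction $e^{-L^2/2}$ of its maximum, and $L$ determines $\delta$.

### 5.2. An intercept and asymmetric contamination

The discussion in [7] raises the question of an intercept. With an unpenalized intercept, the slopes are unaffected by shifting the errors. We may then centre the errors and drop the symmetry of $H$. Each regular law obtained in this way still has $V_*(F)\le1/I_\delta$, as a shifted $\psi_L$ shows. No single program achieves this for all of them, even when $\delta$ is known.

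**Theorem 5.1.** *Let Assumption 3.1 hold and let $0<\delta<1$. Suppose that a criterion attains $V$ at the centred version of $(1-\delta)\Phi+\delta H$ for every finite normal mixture $H$. Then*
$$V\ge\frac1{I_\delta-\delta^2L^2/4}>\frac1{I_\delta}.$$

## 6. Discussion

We have characterized the error bounds that one convex, permutation invariant Lasso can satisfy at finitely many error laws. The characterization shows that the joint estimation result of [7] does not extend from the scale to the shape or to the contamination level.

Our results are proved for the design and growth conditions of Assumption 3.1 and for the $\ell_1$ penalty. This suffices to rule out general theorems under the design assumptions of [7], but we do not claim that (3.5) is sufficient for other designs. We have not evaluated the constant $\eta$ in Corollary 5.1, and we do not claim that Theorem 5.1 is sharp. The lower bound in Theorem 4.3, unlike the others, requires a preset penalty.

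Condition (3.5) has the same form as the inequalities for homothetic preferences in demand analysis [18]. The additional difficulty here is that the criterion need not be homogeneous or converge with $n$. We deal with this by a fixed point argument over the scales.

## Appendix A: Proofs and technical arguments: Section 3

We write $\nu=\log n$, and $X^{(j)}$ for the $j$th column of $X$. Constants $C$ may depend on the error laws and on $\sigma$. Vectors $w,r$ are *concordant* if $(w_i-w_l)(r_i-r_l)\ge0$ for all $i,l$. We use two standard facts: increasing rearrangement is a contraction in $L^2$, and $\|\epsilon^\uparrow-Q\|\to0$ in probability.

### A.1. Uniform linearity

The first lemma is a version of Jurečková's asymptotic linearity [11] that is uniform over all monotone scores.

**Lemma A.1.** *Let $F$ be regular and let $S$ be a fixed set with $|S|\le s_0$. For $w\in\mathbb R^n$, let $\tilde w$ be its rearrangement concordant with $\epsilon$. With high probability, for all $\|\Delta\|_1\le R$ and all $w$ concordant with $r=\sigma\epsilon-X\Delta$,*
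$$\Big\|\frac{X^T(w-\tilde w)}n+\frac{\langle w^\uparrow,g\rangle}{\sigma}\Delta\Big\|_\infty+\max_{j\in S}\frac{|\tilde w^TX^{(j)}|}{n}\le C\frac{\nu^{3/2}}{\sqrt n}\|w^\uparrow\|=o(\lambda_n)\|w^\uparrow\|.$$

*Proof.* Rescaling preserves regularity, so take $\sigma=1$. Choose $C_0$ with $\mathbb P(|\epsilon_1|>C_0\nu)\le n^{-2}$, and put $\mathcal I=[-C_0\nu-1,C_0\nu+1]$. With high probability all errors and residuals lie in the interior of $\mathcal I$. The function $\log f$ is $C\nu$-Lipschitz within distance one of $\mathcal I$. The density $f$ is bounded, since $f'$ is integrable.

*Step 1: thresholds.* Set $X_{i0}=1$ and $\Delta_0=0$, and define
$$G_j(x,\Delta)=\sum_iX_{ij}\big(1\{r_i>x\}-1\{\epsilon_i>x\}\big).$$
We claim that, with high probability, for all $x\in\mathcal I$, $\|\Delta\|_1\le R$ and $0\le j\le p$,
$$|G_j(x,\Delta)+nf(x)\Delta_j|\le C\big(\sqrt{nf(x)}+\nu\big).\tag{A.1}$$

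Only indices with $|\epsilon_i-x|\le R$ contribute to $G_j$. By Bernstein's inequality on a grid of mesh $R$, there are at most $C(nf(x)R+\nu)$ of them. This proves (A.1) when $nf(x)\le R^{-2}$.

For the remaining $x$, it suffices to bound the left side by $Cn^{0.45}$. We use Maurey's sampling argument. Let $\mathcal N$ be the set of averages of $\lceil n^{1/4}\rceil$ vectors from $\{0,\pm Re_1,\dots,\pm Re_p\}$, so that $\log|\mathcal N|\le Cn^{0.3}$. Each $\Delta$ is the mean of a distribution on these vectors. Sampling from that distribution and applying Hoeffding's inequality gives $\Delta'\in\mathcal N$ with
$$\max\{\|X(\Delta-\Delta')\|_\infty,\|\Delta-\Delta'\|_\infty\}\le\gamma:=2n^{-0.55}.$$
Take $x'$ within $\gamma$ of $x$ on a grid of mesh $\gamma$.

For fixed $(x',\Delta',j)$, the summands of $G_j$ are i.i.d., bounded by one, and nonzero with probability at most $CR$. Their mean is
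$$\mathbb E\big[X_{1j}\{F(x')-F(x'+(X\Delta')_1)\}\big]=-f(x')\Delta_j'+O(\nu R^2).$$
By Bernstein's inequality and a union bound, all these sums are within $C(\sqrt{nRn^{0.3}}+n^{0.3})\le Cn^{0.425}$ of their means.

Passing from $(x',\Delta')$ to $(x,\Delta)$ changes only summands with $|\epsilon_i-x'|\le\gamma$ or $|\epsilon_i-(X\Delta')_i-x'|\le2\gamma$. By the same union bound, there are at most $C(n\gamma+n^{0.3})\le Cn^{0.45}$ of these. The term $nf(x)\Delta_j$ changes by at most $Cn\gamma$. This proves (A.1).

*Step 2: ranks.* Order the indices so that both $r$ and $w$ are nonincreasing. For $1\le k<n$, let $A_k$ consist of the first $k$ indices, and let $B_k$ index the $k$ largest errors. Put $k^*=\min(k,n-k)$ and $u_k=1-k/n$. Let $x$ and $y$ be the $k$th largest residual and the $k$th largest error, so that $|x-y|\le R$.

Bernstein's inequality gives $|F(y)-u_k|\le C\nu\sqrt{k^*}/n$ for all $k$, with high probability. The Lipschitz bound on $\log f$ shows that $h$ is $C\nu$-Lipschitz on $F(\mathcal I)$. It also shows that $f\le C\nu\min(F,1-F)$ on $\mathcal I$, so $h(u_k)\le C\nu k^*/n$. Hence
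$$nf(x)\le C\nu^2k^*,\qquad nR\,|f(x)-h(u_k)|\le C\big(R\nu^2\sqrt{k^*}+R^2\nu^3k^*\big)\le\sqrt{k^*}.$$

The errors are almost surely distinct. Applying (A.1) with $j=0$, at $x$ and at points increasing to $x$, shows that at most $C\nu\sqrt{k^*}$ residuals equal $x$. Thus $A_k$ differs from $\{i:r_i>x\}$ in at most that many indices. By (A.1) again, the nested sets $B_k$ and $\{i:\epsilon_i>x\}$ differ in $O(\nu\sqrt{k^*})$ indices. Therefore
$$\sum_{i\in A_k}X_{ij}-\sum_{i\in B_k}X_{ij}=-nh(u_k)\Delta_j+O(\nu\sqrt{k^*}).\tag{A.2}$$

*Step 3: summation.* Let $d_k\ge0$ be the gap between the $k$th and $(k+1)$th largest entries of $w$. Then
$$w-\tilde w=\sum_kd_k(\mathbf 1_{A_k}-\mathbf 1_{B_k}),\qquad\sum_kd_kh(u_k)=\langle w^\uparrow,g\rangle.$$
Summation by parts and the Cauchy–Schwarz inequality give $\sum_kd_k\sqrt{k^*}\le C\sqrt{n\nu}\,\|w^\uparrow\|$. Together with (A.2), this bounds the first term in the lemma.

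For the second term, write $\tilde w=\bar w\mathbf 1+\sum_kd_k(\mathbf 1_{B_k}-\frac kn\mathbf 1)$, where $\bar w$ is the mean of $w$. Conditionally on $\epsilon$, Hoeffding's inequality gives, with high probability,
$$|\mathbf 1^TX^{(j)}|\le C\sqrt{n\nu},\qquad|(\mathbf 1_{B_k}-\tfrac kn\mathbf 1)^TX^{(j)}|\le C\sqrt{k^*\nu}$$
for all $k$ and all $j\in S$. The same summation completes the proof. $\square$

### A.2. Size of the subgradients

The next lemma is a sharp-constant form of a known inclusion for random sign polytopes [6].

**Lemma A.2.** *With high probability, for every $\lambda>0$ and every $w$ with $\|X^Tw\|_\infty\le n\lambda$, clipping $w$ to a suitable interval $[-\tau,\tau]$ gives a vector $v$ with*
$$\|v^\uparrow\|\le(1+o(1))\lambda/\lambda_n,\qquad\|w-v\|_1\le\lceil\nu\rceil n\lambda.$$

*Proof.* Let $\xi$ be uniform on $\{-1,1\}^n$. Halfspaces cut out at most $2^{n^2}$ subsets of this cube. A subset of measure at least $n^2/p$ contains no column of $X$ with probability at most $e^{-n^2}$. So, with high probability, every pair $(w,\lambda)$ in the statement satisfies
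$$\mathbb P_\xi(\xi^Tw>n\lambda)<n^2/p.\tag{A.3}$$

Let $t=\lfloor\log p\rfloor$. With probability at least $2^{-t-1}>n^2/p$, the variable $\xi^Tw$ is at least the sum of the $t$ largest $|w_i|$. That sum is therefore at most $n\lambda$. Let $M=t\lceil\nu\rceil$, and let $\tau$ be the $M$th largest $|w_i|$. Then $\|w-v\|_1\le\lceil\nu\rceil n\lambda$ and $\|v\|_\infty\le\|v\|_2/\sqrt M$.

Suppose $v\ne0$ and fix $0<\eta<1$. Kolmogorov's lower bound [14, Lemma 8.1] states that
$$\mathbb P(\xi^Tv>x\|v\|_2)\ge e^{-(1+\eta)x^2/2}$$
when $x$ is large enough and $x\|v\|_\infty/\|v\|_2$ is small enough, depending only on $\eta$. It applies to $x=(1-\eta)\sqrt{2\log p}$ and gives probability at least $p^{-1+\eta}$.

Since $|v_i|\le|w_i|$, the contraction principle [14, Theorem 4.4] gives $\mathbb P(\xi^Tv>y)\le2\mathbb P(\xi^Tw>y)$ for $y>0$. As $p^\eta>2n^2$ eventually, (A.3) forces $x\|v\|_2\le n\lambda$. This says that $\|v^\uparrow\|\le\lambda/((1-\eta)\lambda_n)$, and $\eta$ is arbitrary. $\square$

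### A.3. Proof of Lemma 3.1

Centring $J$ does not increase $V(J,F)$, so assume $\int J=0$. For later use, we allow the criterion to use centred scores $J_n$ that converge to $J$ in $L^2$.

Put $a_i=n\int_{(i-1)/n}^{i/n}J_n$, so that $a^\uparrow\to J$. The subgradients $w/n$ at $r$ are the convex combinations of the rearrangements of $a/n$ that are concordant with $r$. The vector $\tilde a$ is independent of $X$. For fixed $\eta>0$, Hoeffding's inequality thus gives $\|X^T\tilde a\|_\infty/n\le(1+\eta/2)\|J\|\lambda_n$ with high probability.

Let $S$ be the support of $\beta^0$, write $\Delta=\beta-\beta^0$, and set $\lambda=(1+\eta)\|J\|\lambda_n$. By Lemma A.1, whenever $\|\Delta\|_1\le R$, every subgradient satisfies
$$X^Tw/n=z-b\Delta,\qquad\|z\|_\infty<\lambda,\qquad\|z_S\|_\infty=o(\lambda_n),\tag{A.4}$$
where $b=\langle a^\uparrow,g\rangle/\sigma\to\langle J,g\rangle/\sigma$.

Minimize (3.2) over the box $\{\Delta_{S^c}=0,\ \|\Delta\|_\infty\le3\lambda/b\}$, which lies in the ball $\|\Delta\|_1\le R$. If $|\Delta_j|=3\lambda/b$, then by (A.4) the $j$th coordinate of every subgradient of the objective is nonzero and has the sign of $\Delta_j$. This is impossible at a minimizer. So the unconstrained optimality conditions hold on $S$, and they give $|\Delta_j|\le(\lambda+o(\lambda_n))/b$. They hold off $S$ because $|z_j|<\lambda$.

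We have therefore found a global minimizer. Since $\|\Delta\|^2_{\hat\Sigma}\le\|\Delta\|_2^2+2\lambda_n\|\Delta\|_1^2$, it satisfies $\mathcal R\le(1+\eta)^2V(J,F)+o(1)$. By (A.4), every minimizer in the ball obeys the same bounds. The set of minimizers is convex, so there are none outside the ball. $\square$

### A.4. Proof of Lemma 3.2

Let $\Delta=\hat\beta-\beta^0$ and $r=Y-X\hat\beta$. Optimality gives a subgradient $w/n$ at $r$ with $X^Tw/n\in\lambda\,\partial\|\hat\beta\|_1$. Swapping two coordinates of $r$ leaves $\mathcal L_n$ unchanged, so the subgradient inequality shows that $w$ is concordant with $r$. The same is true of the clipped vector $v$ from Lemma A.2. Put $J=(\lambda_n/\lambda)v^\uparrow$. Then $\|J\|\le1+o(1)$.

Since $\|\Delta\|_1\le R<1$, we have $\hat\beta_j>0$ on $S$. Hence $\lambda=w^TX\mathbf 1_S/(ns_0)$. With high probability $\|X\mathbf 1_S\|_\infty\le2\sqrt{s_0\nu}$, so replacing $w$ by $v$ changes this expression by $O(\lambda\nu^{3/2}/\sqrt{s_0})=o(\lambda)$. Let $\bar\Delta$ be the average of $\Delta$ over $S$. Lemma A.1, applied to $v$, yields
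$$-\bar\Delta\,\langle J,g\rangle=(1+o(1))\sigma\lambda_n.$$
Now (3.3) follows from $|\bar\Delta|\le\|\Delta\|_1/s_0\le\sigma\sqrt V\lambda_n$.

If we know only that $\|\Delta\|_1=O(s_0\lambda_n)$, we can instead use $\bar\Delta^2\le\|\Delta\|_2^2/s_0=\|\Delta\|_{\hat\Sigma}^2/s_0+o(\lambda_n^2)$. This justifies the remark at the end of Section 3.

For (3.4), note that $\|r'\|_\infty\le C\nu$ with high probability. Replacing $w$ by $v$ therefore costs $O(\lambda_n\nu^2)=o(1)$. Given $\eta>0$, choose a nondecreasing Lipschitz function $T$ with $\|T(\sigma Q)-G^{-1}\|<\eta$. By the law of large numbers, $\|T(r)-r'\|_2/\sqrt n\le\eta+o(1)$. By concordance, $v^TT(r)/n=\langle v^\uparrow,T(r)^\uparrow\rangle$. Finally, $\|r'^\uparrow-G^{-1}\|=o(1)$. The two sides of (3.4) thus differ by at most $2\eta+o(1)$, and $\eta$ is arbitrary. $\square$

### A.5. Proof of Theorem 3.1

*Necessity.* Let $\mathcal C_k$ be the set of nondecreasing $J$ with $\|J\|\le1$ and $\langle J,g_k\rangle\ge V_k^{-1/2}$. It is weakly compact and consists of scores. In the closed simplex of nonnegative vectors $(\sigma_1,\dots,\sigma_m)$ with sum one, define
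$$E_k=\big\{(\sigma_l):\text{some }J\in\mathcal C_k\text{ has }\sigma_l\langle J,Q_l\rangle\le\sigma_k\langle J,Q_k\rangle\text{ for all }l\big\}.$$
These sets are closed, by weak compactness.

Fix an interior point of the simplex and $\eta>0$. Couple $m$ data sets by using the same $X$ and the same uniform variables:
$$Y^k_i=(X\mathbf 1_S)_i+\sigma_kQ_k(U_i).$$
With high probability, each path contains a point with $\mathcal R\le(1+\eta)V_k$, and Lemma 3.2 holds for all pairs of the rescaled laws. For each large $n$, select such an outcome and call the residual vectors $r^1,\dots,r^m$.

Let $k$ maximize $\mathcal L_n(r^k)$, and let $w$ and $J$ be given by Lemma 3.2 for the $k$th data set. For every $l$,
$$w^T(r^l-r^k)/n\le\mathcal L_n(r^l)-\mathcal L_n(r^k)\le0.$$
By (3.4), $\langle J,\sigma_lQ_l-\sigma_kQ_k\rangle\le o(1)$. Take weak limits along subsequences on which $k$ is constant, first as $n\to\infty$ and then as $\eta\to0$. By (3.3), the chosen point of the simplex lies in some $E_k$.

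The closed sets $E_k$ therefore cover the simplex. A point of $E_k$ has $\sigma_k>0$, because all the $\langle J,Q_l\rangle$ are positive. So the face spanned by any set $K$ of vertices is covered by $\bigcup_{k\in K}E_k$. The Knaster–Kuratowski–Mazurkiewicz lemma [12] states that closed sets with this property have a common point. Such a point has positive coordinates and yields (3.5).

*Sufficiency.* Centre each $J_k$ and rescale it so that $\sigma_k\langle J_k,Q_k\rangle=1$. This preserves (3.5) and gives
$$\langle J_l,Q_k\rangle\le\langle J_k,Q_k\rangle\qquad\text{for all }k,l.\tag{A.5}$$
Choose $\eta_n\to0$ so slowly that $R+\|\epsilon^\uparrow-Q_k\|=o_{\mathbb P}(\eta_n)$ under each $F_k$. Put
$$J_{k,n}=J_k+\eta_nQ_k/\|Q_k\|,\qquad\mathcal L_n(r)=\max_k\langle J_{k,n},r^\uparrow\rangle.$$
No two of the $Q_k$ are proportional. By (A.5) and the Cauchy–Schwarz inequality, there is $c>0$ with $\langle J_{k,n}-J_{l,n},Q_k\rangle\ge c\eta_n$ for $l\ne k$.

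Under $F_k$, with high probability, the maximum is therefore attained only at $k$ whenever $\|\beta-\beta^0\|_1\le R$. On this ball, $\mathcal L_n$ has the same subgradients as the rank criterion with score $J_{k,n}$. The argument of Appendix A.3 uses only those subgradients and convexity, so $\mathcal L_n$ attains $V(J_k,F_k)\le V_k$. $\square$

## Appendix B: Proofs and technical arguments: Sections 4 and 5

### B.1. Proof of Theorem 4.1

Equality in (4.1) would make $h_1$ and $h_2$ proportional. Since $Q_k'=1/h_k$ and both laws are centred, they would be rescalings of each other. So (4.1) is strict.

If the theorem failed, then for every $\eta>0$ there would be unit scores satisfying (3.6) and $\langle J_k,g_k\rangle\ge\|g_k\|/\sqrt{1+\eta}$. As $\eta\to0$, these converge in norm to $g_k/\|g_k\|$. The limit of (3.6) contradicts the strict form of (4.1). $\square$

### B.2. Separated normal mixtures

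Partition $(0,1)$ into finitely many consecutive intervals $T_i=(t_i,t_i+a_i)$. Let $\zeta_i(u)=\Phi^{-1}((u-t_i)/a_i)$ on $T_i$, and let $\zeta_i=0$ elsewhere. The function $u\mapsto\int_u^1\zeta_i$ vanishes outside $T_i$. Its maximum is $a_i\varphi(0)$, attained at the midpoint of $T_i$.

**Lemma B.1.** *Let $F=\sum_ia_i\mathcal N(\mu_i,\tau_i^2)$, where the $a_i$ and $\tau_i$ are fixed, the $\mu_i$ increase with $i$, and all gaps between them tend to infinity. Then*
$$\Big\|Q-\sum_i(\mu_i1_{T_i}+\tau_i\zeta_i)\Big\|\to0,\qquad\Big\|g-\sum_i\zeta_i/\tau_i\Big\|\to0.$$

*Proof.* The first sum has law $F$, so $Q$ is its increasing rearrangement. Clipping each $\tau_i\zeta_i$ at half the smallest gap makes the sum nondecreasing and changes it by $o(1)$ in $L^2$. Since rearrangement is a contraction, the first claim follows.

For $u\in T_i$, we have $Q(u)-\mu_i\to\tau_i\zeta_i(u)$, and hence $g(u)\to\zeta_i(u)/\tau_i$. Convexity of the Fisher information gives $\|g\|^2\le\sum_ia_i/\tau_i^2$, which is the squared norm of this pointwise limit. Convergence in $L^2$ follows. $\square$

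### B.3. Proof of Theorem 4.2

(a) Let $J_k^*$ be a unit score attaining $V_*(F_k)$, and let $J=\sum_kJ_k^*$. Then $\|J\|\le m$ and $\langle J,g_k\rangle\ge\langle J_k^*,g_k\rangle$. Apply Lemma 3.1.

(b) Fix $0<a<1/(2m)$. Partition $(0,1)$ symmetrically into intervals $T_i$, indexed in increasing order by $i=\pm1,\dots,\pm(m+1)$. The $2m$ inner intervals have length $a$, and the two outer ones have length $1/2-ma$. Let $F_k$ be the corresponding mixture with means $\mu_i=Bi$, with standard deviation $\tau$ for $i=\pm k$, and with standard deviation one otherwise. Put
$$q=\sum_ii\,1_{T_i},\qquad Q_0=Bq+\sum_i\zeta_i,\qquad\omega_k=\zeta_k+\zeta_{-k}.$$
By Lemma B.1, there is a sequence with $\tau\to0$ and $B\to\infty$ along which, in $L^2$,
$$Q_0-Q_k\to\omega_k,\qquad\tau g_k\to\omega_k,\qquad Q_k/B\to q.$$

Suppose that, for each member of this sequence, some criterion attains $\kappa V_*(F_k)$ for all $k$. Theorem 3.1 gives scores with $V(J_k,F_k)\le\kappa V_*(F_k)$, which we normalize to satisfy (A.5). Multiply them by a common factor so that $\max_k\|J_k\|=1$. Along a subsequence, $J_k$ converges weakly to some $\bar J_k$, the norm $\|J_k\|$ converges to some $N_k$, and the index $k_0$ maximizing $\langle J_k,Q_0\rangle$ is constant.

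Consider the score with values $-1,0,1$ that jumps at the midpoints of $T_{-k}$ and $T_k$. Its norm is at most one, and its inner product with $\omega_k$ is $2a\varphi(0)$. Using it to bound $V_*(F_k)$, we obtain
$$\langle\bar J_k,\omega_k\rangle\ge2a\varphi(0)N_k/\sqrt\kappa.\tag{B.1}$$

Dividing (A.5) by $B$ shows that $c=\langle\bar J_k,q\rangle$ is the same for every $k$. Some $N_k$ equals one, and for that $k$ the function $\bar J_k$ is nonconstant by (B.1). Hence $c>0$. Also, $N_k\ge c/\|q\|\ge c/(m+1)$ for every $k$.

By the choice of $k_0$ and by (A.5),
$$\langle J_{k_0},Q_0-Q_k\rangle\ge\langle J_k,Q_0-Q_k\rangle.$$
So the single function $J=\bar J_{k_0}$ satisfies $\langle J,\omega_k\rangle\ge\langle\bar J_k,\omega_k\rangle$ for all $k$. Let $D$ be the mass that $dJ$ gives to the inner intervals. By (3.1) and (B.1),
$$a\varphi(0)D\ge\sum_k\langle J,\omega_k\rangle\ge\frac{2ma\varphi(0)c}{(m+1)\sqrt\kappa}.$$
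On the inner intervals, $\int_u^1q\ge(m+1)(1/2-ma)$. Thus (3.1) also gives $c\ge(m+1)(1/2-ma)D$. Combining the two inequalities, we find $\sqrt\kappa\ge m(1-2ma)$. For $\kappa<m^2$ and small $a$, this is a contradiction. $\square$

### B.4. Proof of Theorem 4.3

Write $e_k=g_k/\|g_k\|$. For log-concave laws, these functions are scores.

(a) Let $J$ be the point of least norm in the convex hull of the $e_k$. Then $\langle J,e_k\rangle\ge\|J\|^2$ for every $k$. Since $\langle e_k,e_l\rangle\ge0$, we also have $\|J\|^2\ge1/m$. Thus $V(J,F_k)\le m/I(F_k)$, and Lemma 3.1 applies.

(b) Let $\mathcal S$ be the class of laws with density $e^{-W}$, where $W$ is smooth and even, and $0<\inf W''\le\sup W''<\infty$. These laws are regular. Fix $\eta>0$. We construct $F_1,\dots,F_m\in\mathcal S$ and numbers $t_k>0$ such that, for $k<l$,
$$\langle e_k,e_l\rangle<\eta,\qquad Q_l\in O_k:=\big\{Q:\|(Q-Q_k)/t_k-e_k\|<\eta\big\}.\tag{B.2}$$

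Start with $F_1=\Phi$. Given $F_k$, choose a smooth odd $\chi$, with compactly supported derivative, such that $\|\chi\circ Q_k-e_k\|<\eta$. For small $t_k$, the function $Q_k+t_k\chi\circ Q_k$ is the quantile function of a law $G\in\mathcal S$. Indeed, $W''$ changes uniformly little on a compact set and is only translated outside it. This quantile function lies in $O_k$. For small $t_k$ it also lies in the earlier sets $O_1,\dots,O_{k-1}$, which are open and contain $Q_k$.

Next let $b$ be smooth, even and convex, with bounded second derivative, and vanishing exactly on $[-T,T]$. Multiply the density of $G$ by $e^{-Mb}$ and normalize. The result belongs to $\mathcal S$. As $M\to\infty$, its quantile function converges in $L^2$ to that of $G$ conditioned on $[-T,T]$. Fix $T$ so large that this limit lies in $O_1\cap\dots\cap O_k$.

As $M\to\infty$, the densities stay bounded and $f(T)$ stays away from zero, while $F(T)\to1$. The inequality $f(T)\le\|g\|\sqrt{1-F(T)}$ then shows that $\|g\|\to\infty$. Therefore $\int_u^1g/\|g\|=h(u)/\|g\|\to0$ for every $u$, so $g/\|g\|$ tends weakly to zero. A large $M$ thus gives a law $F_{k+1}$ satisfying (B.2).

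Now suppose that a criterion with a preset penalty attains $\kappa/I(F_k)$ for all $k$, with $\sigma=1$. Couple the data sets as in Appendix A.5. Subgradients of a convex function satisfy $(w^m-w^k)^T(r^m-r^k)\ge0$, and the factor $\lambda_n/\lambda$ in (3.4) is now common to all the data sets. Taking weak limits in Lemma 3.2, we obtain functions $J_k$ with
$$\|J_k\|\le1,\qquad\langle J_k,e_k\rangle\ge\kappa^{-1/2},\qquad\langle J_m-J_k,Q_m-Q_k\rangle\ge0.$$
By (B.2), $\langle J_m,e_k\rangle\ge\kappa^{-1/2}-2\eta$ for every $k$. Summing over $k$ gives
$$m(\kappa^{-1/2}-2\eta)\le\Big\|\sum_ke_k\Big\|\le\sqrt{m+m^2\eta}.$$
For $\kappa<m$ and small $\eta$, this is a contradiction. $\square$

### B.5. Proof of Theorem 5.1

Take intervals $T_1,\dots,T_4$ of lengths $\delta/4$, $1-\delta$, $\delta/2$ and $\delta/4$. Let $F_1$ be the centred version of the corresponding mixture with means $-B,0,B,B^2$ and standard deviations $\tau,1,\tau,\tau$. Let $F_2$ be its reflection. Both laws are covered by the hypothesis. By Lemma B.1, along a sequence with $\tau\to\infty$ and $B\to\infty$,
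$$g_1\to\zeta_2,\qquad Q_1/B^2\to1_{T_4}-\delta/4,\qquad Q_2/B^2\to\delta/4-1_{T_1}.$$

Apply Theorem 3.1. The map $J(u)\mapsto-J(1-u)$ exchanges the roles of the two laws in (3.5), so we may assume $\sigma_1\le\sigma_2$. Then $\langle J_1,Q_1-Q_2\rangle\ge0$. Centre and normalize $J_1$, and pass to a weak limit. This gives a nondecreasing $J$ with
$$\int J=0,\qquad\|J\|\le1,\qquad\langle J,\zeta_2\rangle\ge V^{-1/2},\qquad\langle J,1_{T_1\cup T_4}\rangle\ge0.$$

Let $K$ equal $-L$ on $T_1$, $\psi_L(\zeta_2)$ on $T_2$, and $L$ on $T_3\cup T_4$. Then $\|K\|^2=I_\delta$ and $\int K=\delta L/2$. The function
$$\omega=\zeta_2+L\,1_{T_1\cup T_4}-K$$
equals $2L$, $\zeta_2-\psi_L(\zeta_2)$, $-L$ and $0$ on the four intervals, in that order. By (5.1), its positive and negative parts on $T_2$ each have integral $\delta L/2$. Hence $\int\omega=0$, and $\int_u^1\omega\le0$ for every $u$. By (3.1), $\langle J,\omega\rangle\le0$. We conclude that
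$$V^{-1/2}\le\langle J,\zeta_2\rangle\le\langle J,K\rangle=\Big\langle J,K-\int K\Big\rangle\le\sqrt{I_\delta-\delta^2L^2/4}.\qquad\square$$
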